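# A MATRIX-INDEPENDENT LAW FOR LSQR WITH GAUSSIAN DATA, AND A STOPPING CRITERION WITHOUT DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small projected residual norm $\|P_Ar_k\|$ shows that an iterate of LSQR is an acceptable least squares (LS) solution, but this norm cannot be observed. We prove that in exact arithmetic it is reproducible for every matrix of full column rank. If the right-hand side is any fixed vector plus white Gaussian noise, then at any given step two independent samples give values that differ by more than a factor $t$ with probability at most $2/(1+t)$. This bound is sharp to within a factor $\pi/2$. If the underlying solution is also white Gaussian and both variances are known, the norms $\|P_Ar_k\|$ are distributed exactly like the observable residual norms of one LSQR run with $A^T$. This makes a test of Chang, Paige and Titley-Peloquin computable. With high probability the resulting criterion does not stop early, and stops late by at most a constant factor in the tolerance. The constants do not depend on the dimensions, the step or the condition number. For fixed data a rescaled criterion remains safe. No estimate built from a fixed number of bidiagonalization coefficients of the original run has the same two-sided guarantee.

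**Key words.** Linear least squares, LSQR, stopping criteria, backward error, Gaussian noise, concentration.

**AMS subject classifications.** 65F10, 65F20, 60E15.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ have full column rank, let $b\in\mathbb R^m$, and consider the LS problem

$$\min_x\|b-Ax\|. \tag{1.1}$$

Algorithm LSQR [18] produces iterates $x_k$ with residuals $r_k=b-Ax_k$. Chang, Paige and Titley-Peloquin [4] showed that its two usual stopping tests can be triggered long after an acceptable iterate has been found. For relative uncertainties $\alpha$ in $A$ and $\beta$ in $b$, they proposed the test

$$\|P_Ar_k\|\le\alpha\|A\|\,\|x_k\|+\beta\|b\|, \tag{1.2}$$

where $P_A$ is the orthogonal projector onto the range of $A$. They asked for a cheap and reliable estimate of its left-hand side. They also noticed that their iteration counts varied by only about 5% over 100 noisy right-hand sides. We show that this observation has a rigorous counterpart for every matrix, and that it answers their question for Gaussian data.

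Several estimates have been developed since. Further LSQR steps give lower bounds on $\|P_Ar_k\|$ [16], and Papež and Tichý [19] choose this delay by an adaptive heuristic. Gauss–Radau upper bounds need a lower bound on the smallest singular value [11]. Sketching gives reliable estimates of the backward error, but needs a factorization of a sketch of $A$ [8, 14]. Closest to our construction is the work of Avron, Druinsky and Toledo [1], who estimate the condition number by running LSQR on a random problem with known solution.

Krylov iterations are also known to be nearly deterministic in special situations. These include large Wishart and sample covariance matrices [6, 20], the first $O(\log n)$ Lanczos steps for well-distributed spectra [10], and sufficiently regular spectral distributions [5]. In those results the fluctuations vanish as $n\to\infty$. We make no assumption on the spectrum or the step, and obtain bounded fluctuations, which is the most that holds in this generality.

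In Section 2 we define acceptable solutions and two models for $b$. Section 3 introduces a *pilot run* of LSQR with $A^T$. In Section 4 we prove the main result, Theorem 4.3, using a closure theorem from reliability theory. In Section 5 we derive the stopping criteria. Section 6 treats fixed data, and Section 7 gives examples that limit possible improvements. Section 8 contains our conclusions. All results assume exact arithmetic.

**1.1. Notation.** Vector norms are 2-norms. For matrices, $\|\cdot\|$ is either the 2-norm or the Frobenius norm, used consistently. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, and $\lambda_i\equiv\sigma_i^2$. The right singular vectors are $v_1,\dots,v_n$, and the left ones are completed to an orthonormal basis $u_1,\dots,u_m$. The solution of (1.1) is $\hat x$. We write $\mathcal P_k$ for the real polynomials $p$ of degree at most $k$ with $p(0)=1$. The variables $z,z_1,z_2,\dots$ are independent and standard normal. The main quantities are listed below.

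| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi_k$ | (2.1) | the iterate $x_k$ is acceptable if and only if $\xi_k\le1$ |
| $\varepsilon_k,\ \delta_k,\ \psi_k$ | (2.2) | the two sides of (1.2), and their ratio |
| $K(\delta)$ | (3.2) | the number of steps needed to reach $\varepsilon_k\le\delta$ |
| $s_k$ | (3.3) | the residual of the pilot run |

## 2. Acceptable solutions and Gaussian data.

Fix $\alpha\ge0$ and $\beta>0$, and let $b\neq0$. Following [4], we call $x_k$ *acceptable* if $\xi_k\le1$, where

$$\xi_k\equiv\min_{E,f,\xi}\big\{\xi:\ (A+E)^T[b+f-(A+E)x_k]=0,\ \ \|E\|\le\xi\alpha\|A\|,\ \ \|f\|\le\xi\beta\|b\|\big\}. \tag{2.1}$$

Put

$$\varepsilon_k\equiv\|P_Ar_k\|,\qquad \delta_k\equiv\alpha\|A\|\,\|x_k\|+\beta\|b\|,\qquad \psi_k\equiv\varepsilon_k/\delta_k. \tag{2.2}$$

Then

$$\xi_k\le\psi_k\le\Big(1+\frac{2\alpha\|A\|\,\|r_k\|}{\sigma_n\delta_k}\Big)\xi_k. \tag{2.3}$$

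The first inequality is [4, Theorem 5.1]. The second is of a known type [12], and we include its proof. Take optimal $E$ and $f$, and put $\tilde r=r_k+f-Ex_k$. Then $\|\tilde r-r_k\|\le\xi_k\delta_k\le\|r_k\|$, so $\|\tilde r\|\le2\|r_k\|$. Since $A^T\tilde r=-E^T\tilde r$, we have $\|P_A\tilde r\|\le2\xi_k\alpha\|A\|\|r_k\|/\sigma_n$. The triangle inequality now gives (2.3).

In particular $\psi_k=\xi_k$ when $\alpha=0$. Since $\|r_k\|\le\|b\|$ in LSQR, we also have $\psi_k\le3\xi_k$ whenever $\alpha\|A\|\le\beta\sigma_n$.

We use two models for the right-hand side.

**Model 1.** The components $u_1^Tb,\dots,u_m^Tb$ are independent normal variables with arbitrary means and variances. Zero variances are allowed. For every $A$, this includes $b=b_0+\nu w$ with $b_0$ any fixed vector and $w\sim N(0,I_m)$.

**Model 2.** For known $\tau,\nu\ge0$, not both zero,

$$b=A(\tau g)+\nu w,\qquad g\sim N(0,I_n),\quad w\sim N(0,I_m), \tag{2.4}$$

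with $g$ and $w$ independent. This is the Gaussian linear model with a white prior. It is a case of Model 1 in which, for $i\le n$,

$$u_i^Tb\sim N(0,\omega_i^2),\qquad \omega_i\equiv(\tau^2\sigma_i^2+\nu^2)^{1/2}.$$

## 3. Algorithm LSQR and a pilot run.

Started from $x_0=0$, LSQR minimizes $\|b-Ax\|$ over the $k$-th Krylov subspace of $A^TA$ and $A^Tb$. The residuals available in this subspace are the vectors $p(AA^T)b$ with $p\in\mathcal P_k$. All have the same component orthogonal to the range of $A$. Therefore

$$\varepsilon_k=\phi_k\big(|u_1^Tb|,\dots,|u_n^Tb|\big),\qquad \phi_k(y)\equiv\min_{p\in\mathcal P_k}\Big(\sum_{i=1}^ny_i^2\,p(\lambda_i)^2\Big)^{1/2}. \tag{3.1}$$

On $[0,\infty)^n$ the function $\phi_k$ is nondecreasing in each variable and homogeneous: $\phi_k(ty)=t\phi_k(y)$ for $t>0$. The sequence $\varepsilon_k$ is nonincreasing with $\varepsilon_n=0$. If LSQR terminates earlier, we repeat its last iterate. For $\delta>0$ define

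$$K(\delta)\equiv\min\{k:\ \varepsilon_k\le\delta\}. \tag{3.2}$$

The part of $r_k$ outside the range of $A$ hides $\varepsilon_k$. The transposed problem has no such part, because $A^T$ has full row rank. Draw $w'\sim N(0,I_m)$ and $g'\sim N(0,I_n)$, independently of each other and of $b$. The *pilot run* applies LSQR to $A^Ty=c$, producing iterates $y_k$ and residuals $s_k$, where

$$c\equiv\tau A^Tw'+\nu g',\qquad s_k\equiv c-A^Ty_k. \tag{3.3}$$

**Lemma 3.1.** *In Model 2, the sequence $(\|s_k\|)_{k\ge0}$ is an independent copy of $(\varepsilon_k)_{k\ge0}$.*

*Proof.* The pilot minimizes $\|p(A^TA)c\|$ over $\mathcal P_k$, so $\|s_k\|=\phi_k(|v_1^Tc|,\dots,|v_n^Tc|)$. The components $v_i^Tc=\tau\sigma_iu_i^Tw'+\nu v_i^Tg'$ are independent with distributions $N(0,\omega_i^2)$. Now compare with (3.1). □

A pilot costs one product with $A$ and one with $A^T$ per step, and needs $O(m+n)$ storage. It does not involve $b$, so its residual norms can be reused for other right-hand sides. It remains to show that an independent copy of $\varepsilon_k$ is a good estimate of $\varepsilon_k$.

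## 4. A law that holds for every matrix.

**4.1. Two lemmas.** Call a Borel set $G\subset[0,\infty)^j$ *increasing* if $y\in G$ and $y'\ge y$ componentwise imply $y'\in G$. For such a set, $tG\subset G$ when $t\ge1$.

**Lemma 4.1.** *Let $Y$ be the absolute value of a normal variable with any mean and variance. For every increasing set $J\subset[0,\infty)$ and every $t\ge1$,*

$$\Pr(Y\in tJ)\le\Pr(Y\in J)^t.$$

*Proof.* If $Y$ is constant, this follows from $tJ\subset J$. Otherwise we may scale so that $Y=|\mu+z|$ with $\mu\ge0$. Its density $\rho(y)$ is proportional to $e^{-y^2/2}\cosh\mu y$. The function

$$\chi(y)\equiv-\rho'(y)/\rho(y)=y-\mu\tanh\mu y$$

is convex on $[0,\infty)$, and $\chi(0)=0$. Put $S(y)=\Pr(Y>y)$ and $h=\rho/S$, so that $h'=h(h-\chi)$.

If $\chi(y)\le0$, then $h'(y)\ge0$. If $\chi(y)>0$, convexity gives $\chi\ge\chi(y)$ on $[y,\infty)$, and hence

$$\rho(y)=\int_y^\infty\chi\rho\ \ge\ \chi(y)S(y).$$

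So again $h'(y)\ge0$. Thus $-\ln S$ is convex and vanishes at $0$, which gives $S(ty)\le S(y)^t$. A nonempty $J$ is a half-line, and its endpoint has probability zero. □

The next lemma is a form of the closure theorem for lifetimes with increasing failure rate average. That theorem is due to Birnbaum, Esary and Marshall [2], and the functional argument below is essentially that of Block and Savits [3].

**Lemma 4.2.** *Let $Y=(Y_1,\dots,Y_j)$ have independent components, each as in Lemma 4.1. For every increasing set $G\subset[0,\infty)^j$ and every $t\ge1$,*

$$\Pr(Y\in tG)\le\Pr(Y\in G)^t.$$

*Proof.* We use induction on $j$, starting from Lemma 4.1. Write $Y=(\tilde Y,Y_j)$ and define the nondecreasing function $F(y)=\Pr\big((\tilde Y,y)\in G\big)$. The sections of $G$ are increasing, so the induction hypothesis gives

$$\Pr\big((\tilde Y,y)\in tG\big)\le F(y/t)^t.$$

The sets $J_u=\{y:F(y)>u\}$ are increasing, and $F(y/t)=\int_0^1\mathbf 1\{y\in tJ_u\}\,du$. By Minkowski's integral inequality and Lemma 4.1,

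$$\Pr(Y\in tG)^{1/t}\le\big(\mathbb E\,F(Y_j/t)^t\big)^{1/t}\le\int_0^1\Pr(Y_j\in tJ_u)^{1/t}\,du\le\int_0^1\Pr(Y_j\in J_u)\,du.$$

The last integral equals $\mathbb E\,F(Y_j)=\Pr(Y\in G)$. □

**4.2. The main theorem.** Primes now refer to an independent copy of $b$.

**Theorem 4.3.** *Let $A$ have full column rank and let $b$ follow Model 1. For all $k\ge0$, $\delta>0$ and $t\ge1$,*

$$\Pr(\varepsilon_k>t\delta)\le\Pr(\varepsilon_k>\delta)^t, \tag{4.1}$$

$$\Pr(\varepsilon_k>t\,\varepsilon_k')\le\frac1{1+t}, \tag{4.2}$$

$$\Pr\big(K(t\delta)>K'(\delta)\big)\le\frac1{1+t}. \tag{4.3}$$

*Moreover, either $\varepsilon_k=0$ almost surely, or $\varepsilon_k>0$ almost surely and $\operatorname{Var}(\ln\varepsilon_k)\le\pi^2/6$.*

*Proof.* The set $G=\{y:\phi_k(y)>\delta\}$ is increasing, and $tG=\{y:\phi_k(y)>t\delta\}$. Hence (3.1) and Lemma 4.2 give (4.1). The argument also works for $\delta=0$, where it shows that $\Pr(\varepsilon_k>0)$ is $0$ or $1$.

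For any real random variable $Z$ with $S(y)=\Pr(Z>y)$, the variable $S(Z)$ is stochastically no larger than a uniform variable on $[0,1]$. Therefore

$$\mathbb E\,S(Z)^t\le\int_0^1u^t\,du=\frac1{1+t}. \tag{4.4}$$

To prove (4.2), condition on $\varepsilon_k'$, apply (4.1) with $\delta=\varepsilon_k'$, and use (4.4) with $Z=\varepsilon_k'$.

Since $K(\delta)>k$ exactly when $\varepsilon_k>\delta$, we can rewrite (4.1) as

$$\Pr\big(K(t\delta)>k\big)\le\Pr\big(K(\delta)>k\big)^t.$$

Conditioning on $K'(\delta)$ and using (4.4) with $Z=K'(\delta)$ proves (4.3).

Finally suppose that $\varepsilon_k>0$ almost surely. For $h>0$ define

$$Q(h)\equiv\min\{y\ge0:\ \Pr(\varepsilon_k>y)\le e^{-h}\}>0. \tag{4.5}$$

Then $\varepsilon_k$ is distributed as $Q(X)$, where $X$ is exponential with mean $1$. By (4.1), $Q(h)\le Q(th)\le tQ(h)$. Thus $\ln Q(h)$ is a 1-Lipschitz function of $\ln h$, and $\operatorname{Var}(\ln\varepsilon_k)\le\operatorname{Var}(\ln X)=\pi^2/6$. □

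With Lemma 3.1 we obtain, in Model 2 and for each $k$,

$$\Pr\big(\|s_k\|/t\ \le\ \|P_Ar_k\|\ \le\ t\|s_k\|\big)\ \ge\ 1-\frac2{1+t}. \tag{4.6}$$

This holds during stagnation as well as during rapid convergence.

**4.3. Relation to iteration counts.** If the convergence curve has a plateau near the level $\delta$, then $K(\delta)$ can vary greatly with $b$. On average over the tolerance it cannot.

**Corollary 4.4.** *In Model 1, for every $\delta_*>0$,*

$$\int_{\delta_*}^\infty\mathbb E\,|K(\delta)-K'(\delta)|\,\frac{d\delta}{\delta}\ \le\ 2\ln2\cdot\mathbb E\,K(\delta_*).$$

*Proof.* Both error sequences are nonincreasing, so

$$\int_{\delta_*}^\infty|K(\delta)-K'(\delta)|\frac{d\delta}\delta=\sum_{k\ge0}\big|\ln\max(\varepsilon_k,\delta_*)-\ln\max(\varepsilon_k',\delta_*)\big|.$$

Terms with $\Pr(\varepsilon_k>\delta_*)=0$ vanish almost surely. For any other term, write this probability as $e^{-h_*}$. By (4.5), $\ln\max(Q(h),\delta_*)$ is constant for $h\le h_*$, and it is 1-Lipschitz in $\ln h$. The mean of the term is therefore at most

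$$\mathbb E\big|\ln\max(X,h_*)-\ln\max(X',h_*)\big|=2\int_{h_*}^\infty e^{-h}\,\frac{1-e^{-h}}h\,dh\le2e^{-h_*}\ln2.$$

Here we used that $(1-e^{-h})/h$ decreases and that $\int_0^\infty(e^{-h}-e^{-2h})\,dh/h=\ln2$. Summing over $k$ completes the proof, since $\sum_k\Pr(\varepsilon_k>\delta_*)=\mathbb E\,K(\delta_*)$. □

Averaged over the 14 decades above $\delta_*$, the mean difference between two iteration counts is thus at most 4.4% of $\mathbb E\,K(\delta_*)$, for every matrix. This is consistent with the floating-point observation in [4, §8].

## 5. Computable stopping criteria.

We first consider a prescribed tolerance $\delta>0$, and allow $d$ independent pilots with residuals $s_k^{(1)},\dots,s_k^{(d)}$.

$$\boxed{\text{Pilot test 1:}\qquad t\max_{j\le d}\|s_k^{(j)}\|\le\delta.} \tag{5.1}$$

**Theorem 5.1.** *Let $A$ have full column rank, let $b$ follow Model 2, and let $t\ge1$. If $\hat K$ is the first step satisfying (5.1), then*

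$$\Pr\big(\|P_Ar_{\hat K}\|>\delta\big)\le\frac{d!}{(t+1)\cdots(t+d)},\qquad \Pr\big(\hat K>K(\delta/t^2)\big)\le\frac d{1+t}.$$

*Proof.* By Lemma 3.1, $\hat K=\max_jK_j$, where the $K_j$ are independent copies of $K(\delta/t)$ and are independent of $b$. Put $S(k)=\Pr(K(\delta/t)>k)$. By (4.1), the first probability is at most $\mathbb E\,S(\hat K)^t=\mathbb E\min_jS(K_j)^t$. As in (4.4), we may replace the $S(K_j)$ by independent uniform variables. This gives the bound

$$d\int_0^1u^t(1-u)^{d-1}\,du=\frac{d!}{(t+1)\cdots(t+d)}.$$

For the second claim, (4.3) gives $\Pr(K_j>K(\delta/t^2))\le1/(1+t)$ for each $j$. □

For example, three pilots with $t=10$ stop too early with probability at most $1/286$.

**Remark 5.1.** Rough values of $\tau$ and $\nu$ suffice. Suppose that the pilots overestimate each by a factor between $1$ and $\gamma$. By monotonicity and homogeneity of $\phi_k$, each pilot sequence can be coupled to lie between a correct one and $\gamma$ times that sequence. Theorem 5.1 then holds with $\delta/t^2$ replaced by $\delta/(\gamma t^2)$.

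We now turn to (1.2) itself, with one pilot.

$$\boxed{\text{Pilot test 2:}\qquad t\|s_k\|\le\alpha\|A\|\,\|x_k\|+\beta\|b\|.} \tag{5.2}$$

Theorem 5.1 does not apply, because the tolerance $\delta_k$ varies with $k$ and is correlated with $\varepsilon_k$. We show that the curves $\varepsilon_k$ and $\delta_k$ cross near a level that obeys the same law as $\varepsilon_k$. For $a\ge0$ put $b_i=u_i^Tb$ and

$$N(a)^2\equiv\min_x\big\{\|P_A(b-Ax)\|^2+a^2\|x\|^2\big\}=\sum_{i=1}^n\frac{a^2b_i^2}{\lambda_i+a^2}.$$

Note that $N(a)$ is nondecreasing and $N(a)/a$ is nonincreasing. The next proof uses the first-zero argument of Nemirovskii [17]; see also [15].

**Lemma 5.2.** *Let $a=\alpha\|A\|$ and $L\equiv N(a)+\beta\|b\|$. For every $b$ and $k$,*

$$\max(\varepsilon_k,\delta_k)\ge L/2,\qquad \min(\varepsilon_k,\delta_k)\le\sqrt6\,L.$$

*Proof.* The first inequality follows from $N(a)\le\varepsilon_k+a\|x_k\|$. The second is immediate if $a=0$, $k=0$ or $\varepsilon_k=0$, so exclude these cases.

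The optimal $p$ in (3.1) satisfies $\sum_ib_i^2\lambda_ip(\lambda_i)q(\lambda_i)=0$ whenever $\deg q<k$. Since $\varepsilon_k>0$, it is an orthogonal polynomial of degree $k$, with zeros $0<\theta_1<\dots<\theta_k$. Put

$$\gamma=\sum_j\theta_j^{-1},\qquad h=\gamma^{-1/2},\qquad q(\lambda)=\frac{p(\lambda)}{1-\lambda/\theta_1}.$$

Orthogonality gives $\varepsilon_k^2=\sum_ib_i^2p(\lambda_i)q(\lambda_i)$. For $\lambda>\theta_1$ we have $pq\le0$. On $[0,\theta_1]$ we have $pq\le p\le e^{-\gamma\lambda}\le1/(1+\gamma\lambda)$. Hence

$$\varepsilon_k\le N(h). \tag{5.3}$$

Next, $\|x_k\|^2=\sum_ib_i^2(1-p(\lambda_i))^2/\lambda_i$. If $\gamma\lambda\le1$, then $0\le1-p\le\gamma\lambda$, so $(1-p)^2/\lambda\le2\gamma/(1+\gamma\lambda)$. If $\gamma\lambda>1$, then

$$\frac{(1-p)^2}\lambda\le\frac{2+2p^2}{\lambda}\le\frac{4\gamma}{1+\gamma\lambda}+2\gamma p^2.$$

Summing and using (5.3), we obtain $\|x_k\|\le\sqrt6\,N(h)/h$.

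If $h\le a$, then $\varepsilon_k\le N(a)\le L$. If $h>a$, then $a\|x_k\|\le\sqrt6\,N(a)$, and so $\delta_k\le\sqrt6\,L$. □

**Theorem 5.3.** *Let $A$ have full column rank and let $b$ follow Model 2. Let $\alpha\ge0$, $\beta>0$ and $t\ge20$, and let $\hat K$ be the first step satisfying (5.2). Each of the following holds with probability at least $1-24(\ln t)/t$.*

(i) *The iterate $x_{\hat K}$ satisfies (1.2), and is therefore acceptable.*

(ii) *No earlier iterate satisfies (1.2) with $\alpha$ and $\beta$ divided by $t^2$.*

*If $\alpha\|A\|\le\beta\sigma_n$, then* (ii) *implies that no earlier iterate is acceptable with $\alpha$ and $\beta$ divided by $3t^2$.*

*Proof.* If (i) fails, then $\varepsilon_k>\delta_k\ge t\|s_k\|$ at $k=\hat K$. By Lemma 5.2,

$$\varepsilon_k>L/2\quad\text{and}\quad\|s_k\|\le\sqrt6\,L/t\qquad\text{for some }k. \tag{5.4}$$

The variable $L$ is positive almost surely. It is a nondecreasing homogeneous function of $|b_1|,\dots,|b_m|$, so by Lemma 4.2 it satisfies (4.1). Define $Q$ by (4.5) with $L$ in place of $\varepsilon_k$, and put $\ell=Q(1/t)$. Then

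$$\Pr(L<\ell)\le1-e^{-1/t}\le\frac1t,\qquad \Pr(L>\ell\,t\ln t)\le\big(e^{-1/t}\big)^{t\ln t}=\frac1t.$$

Cover $[\ell,\ell\,t\ln t]$ by at most $1+\ln(t\ln t)$ fixed intervals of the form $[y,ey]$. Let $K'$ denote the pilot's iteration count. If (5.4) holds and $L\in[y,ey]$, then

$$K(y/2)>K'(e\sqrt6\,y/t).$$

The ratio of these two tolerances is $t/(2e\sqrt6)\ge1$. By Lemma 3.1 and (4.3), this event has probability at most $2e\sqrt6/t$. Using $\ln\ln t\le(\ln t)/e$ and $t\ge20$, we find that (i) fails with probability at most

$$\frac{2+2e\sqrt6\,\big(1+\ln(t\ln t)\big)}t\le\frac{24\ln t}t.$$

If (ii) fails, some $k$ has $\varepsilon_k\le\delta_k/t^2$ and $\|s_k\|>\delta_k/t$. Apply Lemma 5.2 with $\alpha/t^2$ and $\beta/t^2$, and call the resulting level $\tilde L$. It gives

$$\|s_k\|>t\tilde L/2\quad\text{and}\quad\varepsilon_k\le\sqrt6\,\tilde L.$$

This is (5.4) with the two sequences interchanged and $L$ replaced by $t\tilde L$. The covering argument did not use independence of the level from either sequence, so the same bound applies.

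The last statement follows from (2.3), which gives $\xi_k\ge\psi_k/3>1/(3t^2)$ for $k<\hat K$. □

The constant 24 has not been optimized. The point is that a given confidence level determines $t$ independently of $A$, $\alpha$ and $\beta$.

## 6. Fixed data.

In this section $b\neq0$ is fixed, and $\tau$ and $\nu$ are simply parameters of the pilot. We need the stability of the Lévy distribution [9]. Since $\mathbb E\,e^{-\theta/z^2}=e^{-\sqrt{2\theta}}$ for $\theta\ge0$,

$$\sum_i\frac{c_i^2}{z_i^2}\quad\text{is distributed as}\quad\frac{\big(\sum_i|c_i|\big)^2}{z^2} \tag{6.1}$$

for any real numbers $c_i$. It yields a bound like that of Dixon [7], even though the pilot's polynomial depends on its own random vector.

**Theorem 6.1.** *For any fixed $b$, put $R^2=\sum_{i=1}^n(u_i^Tb)^2/\omega_i^2$. The first iterate satisfying (5.2) violates (1.2) with probability at most $\sqrt{2/\pi}\,R/t$. The choice $\tau=0$, $\nu=\|b\|$ ensures $R\le1$ for all $A$ and $b$.*

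*Proof.* We may assume that some step violates (1.2). Let $k$ be the last such step, which is not random. Define

$$W\equiv\min_{p\in\mathcal P_k}\max_i\omega_i|p(\lambda_i)|.$$

By (3.1), $0<\varepsilon_k\le RW$. Conjugate gradient iterates started from zero have nondecreasing norms [21], so $\delta_j$ is nondecreasing in $j$. If the test stops at a violating step $j\le k$, then

$$t\|s_k\|\le t\|s_j\|\le\delta_j\le\delta_k<RW. \tag{6.2}$$

We use the duality that underlies the sharpness of min–max bounds [13]. For polynomials of degree at most $k$, the functional $(\omega_ip(\lambda_i))_i\mapsto p(0)$ is well defined and has norm $1/W$ with respect to the maximum norm. By the Hahn–Banach theorem there are $c_i$ such that

$$p(0)=\sum_ic_i\omega_ip(\lambda_i),\qquad\sum_i|c_i|=1/W.$$

Write the pilot's singular components as $\omega_iz_i$. For its polynomial, the Cauchy–Schwarz inequality gives $1\le\|s_k\|^2\sum_ic_i^2/z_i^2$. By (6.1), $\|s_k\|$ is stochastically at least $W|z|$. Thus (6.2) has probability at most $\Pr(|z|<R/t)\le\sqrt{2/\pi}\,R/t$. □

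Theorem 6.1 protects against early stopping only. Protection on both sides returns if we move the randomness into the starting vector.

**Theorem 6.2.** *Suppose that $|v_i^T\hat x|\le\tau$ for all $i$, as holds when $\|\hat x\|\le\tau$. Start LSQR from $x_0\sim N(0,\tau^2I_n)$, and let $r_k$ and $K$ refer to this run. Use (5.1) with one independent pilot, $\nu=0$ and $t\ge\sqrt e$. Then*

$$\Pr\big(\|P_Ar_{\hat K}\|>\delta\big)\le\frac1{1+t/\sqrt e},\qquad\Pr\big(\hat K>K(\delta/t^2)\big)\le\frac1{1+t}.$$

*Proof.* Formula (3.1) holds with $r_0$ in place of $b$. Here $|u_i^Tr_0|=\tau\sigma_i|\mu_i+z_i|$ with $|\mu_i|\le1$.

The density of $|\mu+z|$ divided by that of $|z|$ is nondecreasing. Hence $|\mu+z|$ is stochastically at least $|z|$.

Dividing instead by the density of $e^{\mu^2/2}|z|$ gives

$$\cosh(\mu y)\exp\big(-(1-e^{-\mu^2})y^2/2\big).$$

Its logarithm is concave in $y^2$ and vanishes at $0$. The ratio is therefore at least $1$ on an initial interval and at most $1$ afterwards. Hence $|\mu+z|$ is stochastically at most $e^{\mu^2/2}|z|$.

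Couple each component through its quantile. We obtain an independent copy $(\tilde\varepsilon_k)$ of the pilot sequence with $\tilde\varepsilon_k\le\varepsilon_k\le\sqrt e\,\tilde\varepsilon_k$ for all $k$. Both claims now follow from (4.3). □

The random start has norm about $\tau\sqrt n$, so this run may converge later than one started from zero.

## 7. Illustrations.

We give three analytic examples.

**The constant.** Let $A$ have distinct singular values. Let $c_i\ne0$ be the value at $0$ of the $i$-th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_n$. The only constraint on the values of $p\in\mathcal P_{n-1}$ is $\sum_ic_ip(\lambda_i)=1$, so

$$\varepsilon_{n-1}^{-2}=\sum_{i=1}^n\frac{c_i^2}{(u_i^Tb)^2}. \tag{7.1}$$

In Model 2, (6.1) shows that $\varepsilon_{n-1}$ is distributed as a multiple of $|z|$. Therefore

$$\Pr(\varepsilon_{n-1}>t\varepsilon'_{n-1})=\frac2\pi\arctan\frac1t\ \ge\ \frac2\pi\cdot\frac1{1+t}.$$

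Thus (4.2) is sharp to within a factor $\pi/2$ for every such matrix.

**Independence.** With the same $A$, take the Gaussian vector given by $u_i^Tb=c_i(z-i/n)$ for $i\le n$. By (7.1), $\varepsilon_{n-1}\le1/n$ when $0\le z\le1$, and $\varepsilon_{n-1}\ge1/\sqrt n$ when $z\le-1$. Hence $\varepsilon_{n-1}\ge\sqrt n\,\varepsilon'_{n-1}$ with probability greater than $0.05$. So Theorem 4.3 does not extend to arbitrary covariance matrices.

**The need for a pilot.** Delayed quadrature estimates are functions of the Golub–Kahan coefficients of the original run. These do not suffice even for pure noise.

**Theorem 7.1.** *Let $j\ge1$ and $t\ge1$. There are two matrices of the same size and full column rank with the following property when $b\sim N(0,I_m)$. For at least one of them, any given measurable function of the first $2j$ Golub–Kahan coefficients misses $\varepsilon_1$ by more than a factor $t$ with probability at least $0.4$.*

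*Proof.* Choose $l$ so that the distributions $\chi^2_l$ and $\chi^2_{l+1}$ are within $0.02$ in total variation. Set $n=2jl+1$ and $m=n+l$. Choose distinct $\theta_1,\dots,\theta_{2j}\in[1,1+h]$, with $h>0$ to be fixed. Let $A(\lambda)$ have each $\theta_i$ as a squared singular value $l$ times, together with one further squared singular value $\lambda$.

The first $2j$ coefficients are determined by the moments $b^T(AA^T)^ib$ for $0\le i<2j$. With $v(\theta)=(1,\theta,\dots,\theta^{2j-1})^T$, these form the vector

$$\sum_{i=1}^{2j}X_iv(\theta_i)+X_0v(0)+z^2v(\lambda),$$

where the $X_i$ are $\chi^2_l$ variables, independent of each other and of $z$.

For $\lambda=\theta_1$ or $\lambda=0$, deleting the last term changes the distribution by at most $0.02$. The first sum has a density on $\mathbb R^{2j}$, so the distribution is continuous in $\lambda$ in total variation. For small $\lambda>0$, the distributions for $A(\theta_1)$ and $A(\lambda)$ are therefore within $0.1$.

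For $A(\theta_1)$, the polynomial $p(\theta)=1-\theta$ gives $\varepsilon_1\le h\|b\|$. Fix $h$ so that $\varepsilon_1<1/(20t^2)$ with probability at least $0.95$.

For $A(\lambda)$, every $p\in\mathcal P_1$ satisfies $\theta_1-\lambda=\theta_1p(\lambda)-\lambda p(\theta_1)$. The Cauchy–Schwarz inequality gives

$$\varepsilon_1^{-2}\le\frac{\theta_1^2/z^2+\lambda^2/X_1}{(\theta_1-\lambda)^2}\ \longrightarrow\ z^{-2}\qquad(\lambda\to0).$$

Since $\Pr(|z|>1/20)>0.96$, we have $\varepsilon_1\ge1/20$ with probability at least $0.95$ for small $\lambda$.

Apart from these two exceptional events, a successful estimate must be below $1/(20t)$ for the first matrix and at least $1/(20t)$ for the second. The two success probabilities thus sum to at most $1+0.1+0.05+0.05$. One of them is at most $0.6$. □

## 8. Discussion and conclusions.

For Gaussian data, $\|P_Ar_k\|$ may be impossible to estimate from the coefficients of its own run, yet an independent run predicts it to within a bounded factor. In Model 2 this gives a version of (1.2) that uses neither a delay nor information about the small singular values. It also gives the estimate $\|A^Tr_k\|/\|s_k\|$, with the accuracy (4.6), for the oscillating ratio $\|A^Tr_k\|/\|P_Ar_k\|$ studied in [4].

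The proof of Theorem 4.3 uses only that the minimized norm is nonincreasing in $k$ and is a monotone homogeneous function of the absolute spectral components of the data. For a fixed vector plus white Gaussian noise, the theorem therefore also applies to:

- the energy-norm error of conjugate gradients for positive definite systems;
- the residual norm of MINRES for symmetric systems;
- $\|A^Tr_k\|$ in LSMR;
- $\|P_Ar_k\|$ in LSQR with a fixed right preconditioner.

Three limitations remain. First, we have proved nothing about floating-point LSQR. Second, our two-sided criteria need either Model 2 or a random start with a bound on the solution. Third, when $\alpha\|A\|\gg\beta\sigma_n$, the test (1.2) can itself be conservative, and Theorem 5.3 then tracks that test rather than the exact condition $\xi_k\le1$.
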